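# Sparsify First: A Separation Theorem for Quantization and Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing a model requires choosing a pruning mask and a rounding of the surviving weights. These choices can be made in either order, or jointly. We compare all three options at high resolution, with bounds that are uniform in the number of weights. Rounding with step $\delta$ costs on the order of $\delta^2$ per weight. We prove that a pipeline which fixes the mask first, charging each mask only its average rounding cost, is within $O(\delta^{12/5})$ per weight of the best possible co-design. This holds for every mask family and every smooth, possibly nonconvex, loss with a random linear term. For unstructured pruning at a fixed sparsity level, the bound improves to $O(\delta^{8/3})$. Both exponents are optimal. The reverse order has no such guarantee. For a quadratic loss with Gaussian weights and any well-conditioned Hessian, every rule that chooses the mask from a dithered quantized model loses $\Omega(\delta^2)$ per weight, even if the original weights are restored once the mask is chosen.

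## 1 Introduction

Sparsification decides which weights of a model survive, and quantization rounds weights to a grid. One can sparsify first ($\mathbf S\to\mathbf Q$), quantize first ($\mathbf Q\to\mathbf S$), or co-design the two steps.

Anonymous (n.d.) showed that $\mathbf S\to\mathbf Q$ has the smaller second-order loss when the Hessian is diagonal and the step size lies below a model-dependent threshold. That paper leaves general Hessians open and argues for co-design. It raises two questions. Which order is better when weights interact? And how far is the better order from the best possible co-design?

The difficulty is the dimension $d$. For a fixed model with a unique best mask, that mask remains best once $\delta$ is small enough. In a large model at a fixed $\delta$, however, exponentially many masks can lie within the total rounding cost $\delta^2d$ of the best one. A co-designed method may pick whichever of them happens to round well.

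This paper makes the following contributions.

- We prove a separation theorem. Once the pruner accounts for the average cost of rounding, all further co-design gains $o(\delta^2)$ per weight, uniformly in $d$. No convexity or Taylor approximation is needed (Theorem 1).
- We determine the exact worst-case order of this gain: $\delta^{12/5}$ for arbitrary mask families and $\delta^{8/3}$ for unstructured pruning (Theorems 1–3).
- We prove that $\mathbf Q\to\mathbf S$ loses order $\delta^2$ per weight for Gaussian weights and every well-conditioned Hessian. This covers dithered round-to-nearest, GPTQ and optimal rounding, followed by any pruning rule (Theorem 4).
- For quadratic losses, we identify an asymptotically optimal quantization-aware pruning criterion and show that it also works on the usual fixed grid (Theorem 5).

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 analyze the two orders, and Section 6 treats the fixed grid. Full proofs are in the appendices.

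## 2 Related Works

Harma et al. (2025) compared the two orders at the tensor level for magnitude pruning and max-scaled rounding. Anonymous (n.d.), the starting point of this work, extended the comparison to all $L_p$ norms and to diagonal Hessians. Kim et al. (2026) relate the preferred order to the relative strength of the two steps, assuming independent layer errors. These results compare two fixed algorithms, and do not bound the distance to the joint optimum. Joint methods have been developed by Frantar et al. (2022) and Lee et al. (2026), among others, and Zhang & Saab (2025) give error bounds for one such method. We know of no earlier dimension-free bound showing that the value of co-design is of lower order than the rounding cost.

Our tools come from several areas. Random grid offsets are the classical device of dithering (Zamir & Feder, 1996). The random linear term follows smoothed analysis (Spielman & Teng, 2004). Our entropy bounds adapt the one-coordinate argument of the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006); see also Chatterjee & Ray (2024) on near-optimal solutions of random problems.

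Theorem 4 uses stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022) and a relation between entropy and covariance of the kind used by Eldan & Mikulincer (2020). The quantity that drives it is an analogue of the search degrees of freedom of Tibshirani (2015). Theorem 5 uses the selection-bias argument of Russo & Zou (2016).

## 3 Problem Formulation

### 3.1 Quantization

Fix a step $\delta>0$ and draw an offset $u$ uniformly from $[0,\delta)^d$, independently of the model. A surviving weight with index $i$ must lie in $u_i+\delta\mathbb Z$. Section 6 considers $u=0$.

### 3.2 Sparsity

A *mask* is the set $M\subseteq[d]$ of surviving indices, and $\mathcal M$ is a nonempty family of allowed masks. We write $\mathbb R^M$ for the vectors vanishing outside $M$, and set
$$G_M(u)=\{z\in\mathbb R^M: z_i\in u_i+\delta\mathbb Z\text{ for all }i\in M\}.$$
A *block-wise* family consists of all masks that keep $k_B$ indices from each block $B$ of a partition of $[d]$. This includes 2:4 sparsity. With a single block, the family is *tensor-wise*, or unstructured.

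### 3.3 Objective

The loss is $L(v)=f(v)-\langle b,v\rangle$, under two assumptions.

**(A1)** The function $f$ is $C^2$, satisfies $\partial_{ii}f\le2$ for all $i$, and has $f(v)/\|v\|\to\infty$ as $\|v\|\to\infty$.

**(A2)** The vector $b$ is random. Given the other coordinates, each $b_i$ has a density bounded by $\phi$.

The constant 2 is a normalization. For example, weight decay toward a random initialization supplies both the growth condition and the linear term.

For each mask, define
$$P_M=\min_{v\in\mathbb R^M}L(v),\qquad V_M(u)=\min_{z\in G_M(u)}L(z),\qquad A_M=\mathbb E_uV_M(u).$$
Thus $P_M$ is the loss after pruning, and $A_M-P_M$ is the average rounding cost.

The pipeline $\mathbf S\to\mathbf Q$ picks a mask minimizing $A_M$ before the grid is drawn, and then rounds optimally. The best co-design sees the grid and attains $\min_MV_M(u)$, which no method with this output format can beat. The **gain from co-design** is
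$$\mathcal G=\mathbb E_b\Big[\min_MA_M-\mathbb E_u\min_MV_M(u)\Big].$$
By Lemma 6, the bracket always lies in $[0,\delta^2d/12]$.

**The quadratic model.** The usual second-order objective is
$$L(v)=(v-w)^{\mathsf T}H(v-w),\qquad H\succeq\mu I,\quad H_{ii}\le1,\quad w\sim N(w_0,\sigma^2I),$$
with $\mu>0$ and $w_0$ arbitrary. Up to a term independent of $v$, it satisfies (A1) and (A2) with $b=2Hw$ and $\phi=1/(5\mu\sigma)$, since each conditional variance of $b$ is at least $4\mu^2\sigma^2$.

Let $v^M$ be the $H$-orthogonal projection of $w$ onto $\mathbb R^M$. Then $P_M=w^{\mathsf T}R_Mw$ for a matrix $0\preceq R_M\preceq H$. Pythagoras' theorem gives
$$A_M=P_M+\delta^2q_M,\qquad q_M=\mathbb E\min_{m\in\mathbb Z^M}(\zeta-m)^{\mathsf T}H_{MM}(\zeta-m),\tag{1}$$
where $\zeta$ is uniform on $[-\frac12,\frac12]^M$. The number $q_M\in[\mu|M|/12,\,|M|/12]$ does not depend on the weights. We write $\ell_{\mathbf S\to\mathbf Q}=\mathbb E\min_MA_M$.

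## 4 Sparsifying First

**Theorem 1.** *Under (A1) and (A2), for every $d$, every $\delta$ and every mask family,*
$$\mathcal G\le\tfrac13\,(\phi\delta)^{2/5}\,\delta^2d.$$

**Theorem 2.** *Suppose in addition that $\mathcal M$ is tensor-wise and keeps $k\le(1-\rho)d$ weights, where $\rho>0$. Then, for an absolute constant $C$,*
$$\mathcal G\le C\Big[(\phi\delta/\rho)^{2/3}+4^{-\rho d}\Big]\delta^2d.$$

**Theorem 3.** *There is an absolute $c>0$ such that, for every sufficiently small $\delta$, the following instances exist in arbitrarily large dimension.*

*(a) A loss satisfying (A1) and (A2) with $\phi=1$, and a mask family, for which $\mathcal G\ge c\,\delta^{12/5}d$.*

*(b) A quadratic model with $\mu=\frac12$, $\sigma=1$ and 25% tensor-wise sparsity, for which $\mathcal G\ge c\,\delta^{8/3}d$.*

The proofs are in Appendices A, B and C.

### 4.1 Proof Sketch

Changing one grid offset changes $V_M$ by at most $\delta^2/4$, even for a nonconvex loss. The luckiest of $e^{sd}$ masks therefore gains only about $\delta^2\sqrt s\,d$ over its average.

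To count the competitive masks, we weight each mask by $e^{-A_M/T}$. The log-odds of keeping index $i$ are strongly convex in $b_i$, so this decision is rarely in doubt. The resulting entropy is $O(\phi\sqrt T)$ per weight. Balancing the two estimates proves Theorem 1.

For Theorem 2, an exchange argument shows that good masks keep few small weights. The log-odds then cross zero steeply, and the entropy falls to $O(T)$.

### 4.2 Implications

In the quadratic model, the joint optimum equals $\mathbb E\min_M(P_M+\delta^2q_M)$ up to $o(\delta^2)d$. To this order, the two compression steps interact only through one weight-independent number per mask.

The gain can also be measured in bits. If every mask keeps $k$ weights, replacing $\delta^2$ by $(1-\epsilon)\delta^2$ lowers $\ell_{\mathbf S\to\mathbf Q}$ by at least $\epsilon\mu\delta^2k/12$. For fixed $\mu$ and a fixed level of unstructured sparsity, all further co-design of a large model is thus worth $O((\delta/\sigma)^{2/3})$ bits per surviving weight.

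### 4.3 Necessary Conditions

Some randomness is needed. Take $H=I$ and $w=(1,\dots,1)$, and keep one weight from each pair. Sparsifying first pays a rounding cost of $\delta^2/12$ per pair. Co-design keeps the weight closer to its grid and pays $\delta^2/24$.

The pruner also cannot ignore $q_M$. Take $H=\operatorname{diag}(I_n,I_n/2)$, $w_0=(\mathbf 0,\mathbf 1)$ and $\sigma=1$, and keep either the first or the second half. Both pruning losses are $n+O(\sqrt n)$, and each is the smaller with probability tending to $1/2$. The rounding costs are $\delta^2n/12$ and $\delta^2n/24$. Minimizing $P_M$ alone therefore loses $(1-o(1))\delta^2n/48$ as $n\to\infty$.

### 4.4 Limitations

The results concern small steps and grids without clipping. They compare optimal versions of each pipeline, and do not give efficient algorithms for the individual steps.

## 5 Quantizing First

A $\mathbf Q\to\mathbf S$ pipeline first produces a dense quantized model $y=w+\eta$. For $K\ge1$, call this step **$K$-regular** if $\eta$ is independent of $w$ and
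$$\mathbb E\|\eta\|^2\le K\delta^2d,\qquad h(\eta)\ge d\log(\delta/K),$$
where $h$ is differential entropy.

For example, let $Q:\mathbb R^d\to\delta\mathbb Z^d$ be any measurable map that commutes with translations by $\delta\mathbb Z^d$, and put $y=u+Q(w-u)$. Then $\eta$ is independent of $w$ and uniform on a set of volume $\delta^d$. Round-to-nearest, GPTQ without clipping (Frantar et al., 2023) and exact nearest-point rounding in the $H$-norm all have this form. Each has $\mathbb E\,\eta^{\mathsf T}H\eta\le\delta^2d/12$, so each is $K$-regular with $K=1/\mu$.

The second step chooses a mask $M(y)$, with full knowledge of $H$ and unlimited computation. We then allow it to output the best point of $G_{M(y)}(u)$, as if $w$ had been restored. The offset $u$ may be the one from the first step or a fresh one.

**Theorem 4.** *Consider the quadratic model with $\mu I\preceq H\preceq I$ and $w_0=0$. Let $\mathcal M$ be block-wise with $\sum_B\min(k_B,|B|-k_B)\ge\rho d$, where $\rho>0$. There is $c=c(\mu,\rho,K)>0$ such that, whenever $\delta\le c\sigma$, every $K$-regular first step and every rule $M(y)\in\mathcal M$ satisfy*
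$$\mathbb E\,V_{M(y)}(u)\ \ge\ \ell_{\mathbf S\to\mathbf Q}+c\,\delta^2d.$$

### 5.1 Proof Sketch

Take $\sigma=1$. A mask fixed in advance has expected pruning loss $\operatorname{tr}R_M$, while a mask adapted to $w$ does better by $\Omega(d)$. Quantization hides a component of $w$ with variance of order $\delta^2$. On that component, the pruner pays the rate of a fixed mask.

The hidden component need not be Gaussian or isotropic. We therefore reveal additional noisy measurements until its conditional covariance is nearly scalar. The entropy condition ensures that this happens while a constant fraction of the variance is still hidden. Appendix D gives the proof.

### 5.2 Takeaways

In this model, $\mathbf S\to\mathbf Q$ comes within a vanishing fraction of the rounding cost of the joint optimum, while $\mathbf Q\to\mathbf S$ loses a constant fraction. Our constant is small, so the theorem identifies the order of the gap and does not predict its size at a given bitwidth.

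The Quantization-Aware Sparsification of Anonymous (n.d.) closes the gap empirically by consulting a copy of $w$. Theorem 4 shows that some information beyond $y$ and $H$ is necessary.

## 6 Quantization-Aware Sparsification on a Fixed Grid

The criterion $P_M+\delta^2q_M$ in (1) makes sense without random offsets, and it remains asymptotically optimal.

**Theorem 5.** *Consider the quadratic model with $\mu I\preceq H\preceq I$, $w_0=0$, $\delta\le\sigma$ and any mask family. Let $M^\star$ minimize $P_M+\delta^2q_M$. Then both $\mathbb EV_{M^\star}(0)$ and the joint optimum $\mathbb E\min_MV_M(0)$ lie within*
$$C(\mu)\,(\delta/\sigma)^{1/4}\,\delta^2d$$
*of $\ell_{\mathbf S\to\mathbf Q}$.*

The proof is in Appendix E. We do not claim that this exponent is sharp.

## 7 Conclusion

At high resolution, the mask can be chosen before the rounding at no leading-order cost, provided the pruner accounts for the average cost of rounding. The remaining value of co-design has exact worst-case order $\delta^{12/5}$ per weight in general, and $\delta^{8/3}$ for unstructured pruning. Choosing the mask from a quantized model has a leading-order cost for every well-conditioned Hessian under Gaussian weights. Finite alphabets at very low bitwidths remain open.

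## References

Anonymous. Towards a unified theory of quantization and sparsity. Manuscript under double-blind review, n.d.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

S. Chatterjee and S. Ray. On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513, 2024.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

R. Eldan and D. Mikulincer. Stability of the Shannon–Stam inequality via the Föllmer process. *Probab. Theory Relat. Fields*, 2020.

E. Frantar, S. P. Singh, and D. Alistarh. Optimal Brain Compression. arXiv:2208.11580, 2022.

E. Frantar, S. Ashkboos, T. Hoefler, and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. *ICLR*, 2023.

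D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

S. B. Harma et al. Effective interplay between sparsity and quantization: From theory to practice. *ICLR*, 2025.

M. Kim et al. Prune-then-quantize or quantize-then-prune? arXiv:2603.18426, 2026.

K. Lee, N. Lee, and D. Alistarh. Hardware-native joint sparse-quantization for trillion-scale mixture-of-experts. arXiv:2610.02241, 2026.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

R. J. Tibshirani. Degrees of freedom and model search. *Statistica Sinica*, 2015.

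R. Zamir and M. Feder. On lattice quantization noise. *IEEE Trans. Inf. Theory*, 1996.

H. Zhang and R. Saab. Unified stochastic framework for neural network quantization and pruning. arXiv:2412.18184, 2025.

## A Proof of Theorem 1

Logarithms are natural, and $\operatorname{Ent}$ denotes Shannon entropy. Minimizers are chosen lexicographically. The constants $c,C$ may change from line to line.

Call $g$ *$\beta$-semiconcave* if $g(v)-\beta v_i^2$ is concave in $v_i$ for every $i$. By (A1), $L$ is 1-semiconcave.

**Lemma 6.** *Let $g$ be continuous, coercive and $\beta$-semiconcave, and put $V(u)=\min_{G_M(u)}g$.*

*(i) If $\zeta$ has independent, bounded, centered coordinates, then $\mathbb Eg(v+\zeta)\le g(v)+\beta\,\mathbb E\|\zeta\|^2$.*

*(ii) $\mathbb E_uV\le\min_{\mathbb R^M}g+\beta\delta^2d/12$.*

*(iii) $\mathbb E_ue^{\lambda(V-\mathbb E_uV)}\le e^{\lambda^2\beta^2\delta^4d/128}$ for all real $\lambda$.*

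*Proof.* Part (i) is Jensen's inequality, applied one coordinate at a time. For (ii), round a minimizer to the nearest grid point. The errors are independent and uniform on $[-\delta/2,\delta/2]$, so (i) applies.

For (iii), view $V$ as a function of $t=u_i\in\mathbb R$. It is $\delta$-periodic, and $V(t)-\beta t^2$ is a minimum of concave functions. Hence, for $0\le\theta\le1$,
$$V(t+\theta\delta)\ge(1-\theta)V(t)+\theta V(t+\delta)-\beta\theta(1-\theta)\delta^2\ge V(t)-\beta\delta^2/4.$$
So each offset changes $V$ by at most $c_i=\beta\delta^2/4$. The bounded differences inequality (McDiarmid, 1989) bounds the moment generating function by $\exp(\lambda^2\sum_ic_i^2/8)$. ∎

The *Gibbs distribution* of a finite list $(a_s)$ at temperature $T>0$ is $p_s\propto e^{-a_s/T}$.

**Lemma 7.** *Put $F_T=-T\log\sum_se^{-a_s/T}$. Then*
$$\min_sa_s-T\operatorname{Ent}(p)\le F_T=\sum_sp_sa_s-T\operatorname{Ent}(p)\le\min_sa_s.\tag{2}$$
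*If the random variables $\xi_s$ satisfy $\mathbb Ee^{\lambda\xi_s}\le e^{\lambda^2\nu}$ for all $\lambda$, then*
$$\mathbb E\min_s(a_s+\xi_s)\ge\min_sa_s-T\operatorname{Ent}(p)-\nu/T.$$

*Proof.* Averaging $-T\log p_s=a_s-F_T$ gives the equality in (2), and the inequalities are immediate. By Jensen's inequality,
$$\mathbb E\min_s(a_s+\xi_s)\ge-T\log\sum_s\mathbb Ee^{-(a_s+\xi_s)/T}\ge F_T-\nu/T.\qquad∎$$

**Lemma 8.** *The Gibbs distribution $p$ of $(A_M)$ satisfies $\mathbb E_b\operatorname{Ent}(p)\le16\phi\sqrt T\,d$.*

*Proof.* Fix $i$ and all coordinates of $b$ except $t=b_i$. If $i\notin M$, then $A_M$ does not depend on $t$.

If $i\in M$, then $A_M+t^2/4$ is concave in $t$. To see this, write $L(v)=v_i^2-tv_i+g(v)$, where $g$ is concave in $v_i$ and independent of $t$. Substitute $v=x+\frac t2\mathbf e_i$. Shifting the offset preserves its law modulo $\delta$, so
$$A_M+t^2/4=\mathbb E_u\min_{x\in G_M(u)}\big[x_i^2+g(x+\tfrac t2\mathbf e_i)\big],$$
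which is concave in $t$.

Let $\pi_i=p(i\in M)$. If all masks agree at $i$, this index contributes no entropy. Otherwise, put $\Lambda(t)=T\log\frac{\pi_i}{1-\pi_i}$. A log-sum-exp of convex functions is convex, so $\Lambda(t)-t^2/4$ is convex.

On either side of its minimizer, $\Lambda$ therefore changes by at least $l^2/4$ across any interval of length $l$. Thus $\{|\Lambda|\le r\}$ has measure at most $2\sqrt{8r}$, and
$$\int e^{-|\Lambda(t)|/(2T)}\,dt\le\int_0^\infty e^{-x}\,2\sqrt{16Tx}\,dx\le8\sqrt T.$$
The binary entropy of $\pi_i$ is at most $2\sqrt{\pi_i(1-\pi_i)}\le2e^{-|\Lambda|/(2T)}$. By (A2), its mean is at most $16\phi\sqrt T$. Subadditivity of entropy finishes the proof. ∎

*Proof of Theorem 1.* For fixed $b$, apply Lemma 7 with $a_M=A_M$, $\xi_M=V_M-A_M$ and $\nu=\delta^4d/128$. Lemma 8 gives
$$\mathcal G\le16\phi T^{3/2}d+\frac{\delta^4d}{128T}.$$
Take $T=(\delta^4/\phi)^{2/5}/25$ and use $\frac{16}{125}+\frac{25}{128}<\frac13$. ∎

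We record a variant for Appendix D. Use $a_M=A_M/2$ with the same $T$, which multiplies the entropy bound by $\sqrt2$. Since $V_M-A_M/2=a_M+\xi_M$, every random mask $M$, even one depending on $u$, satisfies
$$\mathbb E\big[V_M-\min_{M'}A_{M'}\big]\ge\tfrac12\mathbb E\big[A_M-\min_{M'}A_{M'}\big]-\tfrac12(\phi\delta)^{2/5}\delta^2d.\tag{3}$$

## B Proof of Theorem 2

Put $\tau=\rho/(72e\phi)$. We may assume $\delta\le\tau$, since otherwise the bound $\mathcal G\le\delta^2d/12$ suffices.

**Step 1: good sparse vectors have few small entries.** Let $P(j)=\min_{|M|=j}P_M$. Let $v^M$ minimize $L$ on $\mathbb R^M$; it depends only on $(b_i)_{i\in M}$. Let $\mathcal E$ be the event that every $M$ with $|M|\le k$ has an index $i\notin M$ with $|\partial_iL(v^M)|>9\tau$.

For a fixed $M$ with $m=d-|M|\ge\rho d$, (A2) bounds the probability of failure by $(18\phi\tau)^m$. There are at most $(e/\rho)^m$ such sets. Hence
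$$\Pr(\mathcal E^c)\le\sum_{m\ge\rho d}4^{-m}\le2\cdot4^{-\rho d}.$$
On $\mathcal E$, a step in one coordinate gives $P(j+1)\le P(j)-81\tau^2/4$ for all $j<k$.

Let $|M|=k$ and $z\in\mathbb R^M$, and let $n(z)$ count the $i\in M$ with $|z_i|\le3\tau$. Replace each such entry independently by $0$ or $2z_i$, with equal probabilities. By Lemma 6(i), the expected loss is at most $L(z)+9\tau^2n(z)$. On average $n(z)/2$ indices are removed, so on $\mathcal E$ the expected loss is at least $P(k)+\frac{81}8\tau^2n(z)$. Therefore
$$\tau^2n(z)\le L(z)-P(k)\quad\text{on }\mathcal E.\tag{4}$$

**Step 2: labelled masks.** A *state* is a vector $s\in\{0,+,-,*\}^d$ with exactly $k$ nonzero labels, whose positions form its mask. Set $I_+=[2\tau,\infty)$, $I_-=-I_+$ and $I_*=[-2\tau,2\tau]$. Define $V_s$ and $A_s$ as before, using the mask of $s$ and the 2-semiconcave loss
$$L(z)+\sum_{i:s_i\ne0}\operatorname{dist}(z_i,I_{s_i})^2.$$
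The three intervals cover $\mathbb R$. Together with Lemma 6(ii), this gives
$$\min_sV_s=\min_MV_M,\qquad\min_MA_M\le\min_sA_s\le P(k)+\delta^2d/6.$$
Let $p$ be the Gibbs distribution of $(A_s)$ at temperature $T$. Lemmas 6 and 7 yield
$$\min_MA_M-\mathbb E_u\min_MV_M\le T\operatorname{Ent}(p)+\frac{\delta^4d}{32T}.\tag{5}$$

Let $z^s(u)$ attain $V_s(u)$, and put $v^s=\mathbb E_uz^s$. Call $i$ *bad* for $s$ if $s_i=*$, if $s_i=+$ and $v_i^s<\tau$, or if $s_i=-$ and $v^s_i>-\tau$. Every bad index satisfies
$$\tau^2\le\mathbb E_u\big[\operatorname{dist}(z_i^s,I_{s_i})^2+\tau^2\mathbf 1\{|z^s_i|\le3\tau\}\big].$$
This holds pointwise for the label $*$, and by Jensen's inequality for the labels $\pm$. On $\mathcal E$, (4) shows that $s$ has at most $(A_s-P(k))/\tau^2$ bad indices. Writing $\varepsilon_i=p(i\text{ is bad})$ and using (2), we get
$$\sum_i\varepsilon_i\le\frac{\delta^2d/6+T\operatorname{Ent}(p)}{\tau^2}\quad\text{on }\mathcal E.\tag{6}$$

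**Step 3: the entropy of one label.** Fix $i$, and let $X_s$ be $v^s_i/\tau$ clipped to $[-1,1]$. Let $x$ and $\omega$ be its mean and variance under $p$, and put $W=\omega+\varepsilon_i\le2$.

When $i$ is not bad, $X_s$ equals $0$, $1$ or $-1$ according to the label. Two independent states therefore have different labels with probability at most $2\varepsilon_i+2\omega=2W$. So one of the four labels has probability at least $1-2W$, and
$$\operatorname{Ent}(s_i)\le CW^{2/3}\le C'\big(\varepsilon_i^{2/3}+r_i\big),\qquad r_i=\sqrt W\,\mathbf 1\{\varepsilon_i\le\omega\}.\tag{7}$$
Also $\mathbb E_pX^2\ge\mathbb E_p|X|-\varepsilon_i$, which gives $W\ge|x|(1-|x|)$.

Now vary $b_i$ alone. Each $A_s$ is concave with supergradient $-v_i^s$. Hence each $X_s$ is nondecreasing, each $p_s$ is locally Lipschitz, and $p_s'=p_s(v_i^s-\mathbb E_pv_i)/T$ almost everywhere. It follows that $x$ is nondecreasing, with
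$$x'\ge\operatorname{Cov}_p(X,v_i)/T\ge\tau\omega/T\quad\text{a.e.}$$
Where $x\notin\{0,\pm1\}$, we obtain
$$r_i\le\frac{2\omega}{\sqrt{|x|(1-|x|)}}\le\frac{2T}\tau\cdot\frac{x'}{\sqrt{|x|(1-|x|)}}.$$
At almost every other point $x'=0$, so $\omega=r_i=0$. Since $\int_{-1}^1(|x|(1-|x|))^{-1/2}dx=2\pi$, assumption (A2) gives
$$\mathbb E_br_i\le4\pi\phi T/\tau.$$

**Step 4: conclusion.** Put $\theta=(\delta/\tau)^{4/3}\le1$, $T=\tau^2\theta$, $\bar h=\operatorname{Ent}(p)/d$ and $\bar r=\frac1d\sum_ir_i$. On $\mathcal E$, (6), (7) and concavity of $t^{2/3}$ give
$$\bar h\le C\big(\bar r+\theta+(\theta\bar h)^{2/3}\big).$$
Young's inequality bounds $C(\theta\bar h)^{2/3}$ by $\bar h/2+C'\theta^2$. Thus $\bar h\le C(\bar r+\theta)$ on $\mathcal E$. Moreover $\mathbb E\bar r\le C\theta$, because $\phi\tau\le1$.

Use (5) on $\mathcal E$ and the bound $\delta^2d/12$ on its complement:
$$\mathcal G\le C\Big(\tau^2\theta^2+\frac{\delta^4}{\tau^2\theta}+\delta^24^{-\rho d}\Big)d.$$
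The first two terms both equal $\delta^2(\delta/\tau)^{2/3}$. ∎

## C Proof of Theorem 3

### C.1 Arbitrary Mask Families

Let $n$ be even with $n\asymp\delta^{-4/5}$, and write $v=(x,y)\in\mathbb R^n\times\mathbb R^n$. A mask prunes exactly one coordinate of $x$. Let $b$ be uniform on $[-\frac12,\frac12]^{2n}$.

Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. Set
$$T=\frac{\delta^2\sqrt n}{8\pi^2},\qquad\tau^2=\big(8+\|\psi'\|_\infty^2+\|\psi''\|_\infty\big)T.$$
Then $n\tau\asymp1$ and $\delta^2=o(T)$. Define
$$\Xi(y)=T\sin\Big(\frac1{\sqrt n}\sum_i\cos\frac{2\pi y_i}\delta\Big),\qquad f(x,y)=\frac{\|x\|^2+\|y\|^2}2+\Xi(y)\sin\Big(\sum_j(-1)^j\psi(x_j/\tau)\Big).$$
Each diagonal second derivative of the last term has absolute value at most 1, so (A1) holds.

On the grid, $\Xi$ depends only on $u$. By symmetry $\mathbb E_u\Xi=0$. By the central limit theorem, $\sin(1)\,\mathbb E_u|\Xi|\ge c_1T$ for an absolute $c_1>0$.

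Suppose $|b_j|\ge2\tau$ for all $j\le n$. If a surviving $x_j$ has $|x_j|\le\tau$, move it to the grid point nearest $b_j$. This lowers the quadratic part of $L$ by at least $\tau^2/2-\delta^2/8>2T$, and changes the rest by at most $2T$. So at the optimum every surviving $x_j$ lies outside $[-\tau,\tau]$, and is then a grid point nearest $b_j$. The mask that prunes $j$ therefore has
$$V_j(u)=B(u)+b_j^2/2-\zeta_j^2/2+(-1)^j\sin(1)\,\Xi,$$
where $B$ does not depend on $j$, and $|\zeta_j|\le\delta/2$ is the rounding error of $b_j$.

The events $|b_j|<2\tau$ and $b_j^2/2\in[2\tau^2,2\tau^2+c_1T/2]$ each have probability of order $1/n$. Hence, with probability bounded below, the first occurs for no $j$, while the second occurs for both an even and an odd $j$. In that case,
$$\min_jA_j\ge\mathbb E_uB+2\tau^2-\delta^2/8,\qquad\mathbb E_u\min_jV_j\le\mathbb E_uB+2\tau^2-c_1T/2.$$
The gain is nonnegative for every other $b$. Thus $\mathcal G/(2n)\ge cT/n\asymp\delta^{12/5}$. Gains add over independent copies, which gives arbitrarily large $d$. ∎

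### C.2 Tensor-Wise Sparsity

We first bound the advantage of optimal rounding over round-to-nearest.

**Lemma 9.** *If $H$ has unit diagonal and $\|H-I\|_{\rm op}\le\epsilon\le\frac12$, then $q_M\ge|M|/12-C\epsilon^2|M|$.*

*Proof.* Take $\zeta$ as in (1), and set $g=(H_{MM}-I)\zeta$ and $r_i=(2|\zeta_i|+2|g_i|+\epsilon-1)_+$. For an integer vector $m$,
$$(\zeta-m)^{\mathsf T}H_{MM}(\zeta-m)-\zeta^{\mathsf T}H_{MM}\zeta\ge\sum_i\big[(1-\epsilon)|m_i|(|m_i|-1)-r_i|m_i|\big]\ge-\sum_i(r_i+r_i^2).$$
Here $g_i$ is independent of $\zeta_i$, $\mathbb Eg_i^2\le\epsilon^2/12$, and $1-2|\zeta_i|$ is uniform on $[0,1]$. Therefore $\mathbb E(r_i+r_i^2)\le\frac32\mathbb E(2|g_i|+\epsilon)^2\le C\epsilon^2$. Finally, $\mathbb E\,\zeta^{\mathsf T}H_{MM}\zeta=|M|/12$. ∎

**The instance.** Let $a\ge1$ be a large constant, and let $\theta\in[a,a+1]$ be the median of $|N(a,1)|$. Choose a power of two $n$ with $\theta\le\delta^2n^{3/2}<3\theta$. Put $\epsilon=\delta\sqrt n/(4\theta)$, which tends to 0 with $\delta$.

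Let $U$ be an orthogonal matrix with entries $\pm1/\sqrt n$. Let $H$ consist of $N$ diagonal blocks
$$\begin{pmatrix}I&\epsilon U^{\mathsf T}\\ \epsilon U&I\end{pmatrix},$$
so that $d=2nN$. In each block, the first $n$ weights have mean $a$ and the last $n$ have mean $a'$. Call them *light* and *heavy*. We keep $k=3d/4$ weights.

Pruning a set $D$ of light weights from a block costs $(1-\epsilon^2)\sum_{j\in D}w_j^2$. The optimal compensation adds $\epsilon\sum_{j\in D}w_jU\mathbf e_j$ to the heavy weights. Let $M_0$ prune the half of all light weights with the smallest magnitudes.

Put $\gamma=c_2/n$, where $c_2$ is a small absolute constant chosen below. Call a block *good* if it contains light weights
$$w_j\in[\theta+\gamma,\theta+2\gamma],\qquad w_{j'}\in[\theta-2\gamma,\theta-\gamma].$$
A block is good with probability at least some $c_3>0$ that does not depend on $a$.

Let $\mathcal E$ be the event that the pruning threshold of $M_0$ lies strictly within $\gamma$ of $\theta$ and that $M_0$ minimizes $P_M$. Pruning a heavy weight $w_i$ costs at least $w_i^2/2$. Taking first $N$ and then $a'$ large therefore gives $\Pr(\mathcal E)\ge1-c_3/2$. So the number $N_g$ of good blocks satisfies $\mathbb E[N_g\mathbf 1_{\mathcal E}]\ge c_3N/2$.

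**A co-designed scheme.** Fix $w\in\mathcal E$. In a good block, consider pruning $j$ in place of $j'$. This raises the pruning loss by at most $8\theta\gamma\le8c_2\delta^2\sqrt n$. Two columns of $U$ differ in exactly half their entries, so the swap moves half the heavy weights by
$$\epsilon(w_j+w_{j'})/\sqrt n\in[\delta/3,2\delta/3].$$

Let $Y$ be the resulting change in the total squared round-to-nearest error of the block's heavy weights. As a function of $u$, it is a sum of $n$ independent centered terms bounded by $\delta^2/4$. Half of these terms have variance at least $c\delta^4$. Hölder's inequality gives
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge2c_1\delta^2\sqrt n$$
for an absolute $c_1>0$. Set $c_2=c_1/16$ and swap exactly when $Y<0$. The expected net saving is at least $c_1\delta^2\sqrt n/2$ per good block.

Now round $v^M$ to the nearest grid point, where $M$ is the resulting mask. With error vector $\zeta$, the loss is $P_M+\zeta^{\mathsf T}H\zeta$. The swaps use only the offsets of heavy weights, so the cross terms have mean zero. Thus
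$$\mathbb E_u\min_MV_M\le P_{M_0}+\delta^2k/12-N_g\,c_1\delta^2\sqrt n/2.$$

By Lemma 9, $\min_MA_M\ge P_{M_0}+\delta^2k/12-C\epsilon^2\delta^2d$. Our choice of $n$ gives $\epsilon^2\delta^2d\le N\delta^2\sqrt n/\theta$. Hence
$$\mathcal G\ge N\delta^2\sqrt n\,\big(c_1c_3/4-C/\theta\big).$$
Fix $a$ large enough that the bracket is at least $c_1c_3/8$. Then $n\asymp\delta^{-4/3}$, and $\mathcal G/d\ge c\delta^2/\sqrt n\ge c'\delta^{8/3}$. ∎

## D Proof of Theorem 4

By scaling, take $\sigma=1$, and assume $\delta\le\frac12$. Write
$$A_M(x)=x^{\mathsf T}R_Mx+\delta^2q_M,\qquad F(x)=\min_MA_M(x),\qquad P(x)=\min_Mx^{\mathsf T}R_Mx,$$
and put $\bar P=\mathbb EP(w)\le d$. By (3), it suffices to prove, for small $\delta$, that
$$\mathbb EA_{M(y)}(w)\ge\mathbb EF(w)+c\,\delta^2d.\tag{8}$$

**Step 1: adaptive masks beat fixed masks.** We claim that some $\gamma=\gamma(\mu,\rho)\in(0,1]$ satisfies
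$$\operatorname{tr}R_M\ge\bar P+\gamma d\quad\text{for all }M\in\mathcal M.\tag{9}$$
Fix $M$, and put $v=v^M$ and $r=H(w-v)=R_Mw$. The vector $r$ vanishes on $M$. Choose at least $\rho d$ disjoint pairs $(i,j)$, each within one block, with $i\in M$ and $j\notin M$.

For each pair with $r_j^2>v_i^2$, add $r_j\mathbf e_j-v_i\mathbf e_i$ to $v$. The result is supported on an allowed mask. Since $H\preceq I$, we have $L(v+\Delta)\le L(v)-2\langle r,\Delta\rangle+\|\Delta\|^2$. Therefore
$$P(w)\le w^{\mathsf T}R_Mw-\sum_{(i,j)}(r_j^2-v_i^2)_+.$$

Both $r_j$ and $v_i-w_i=(H_{MM}^{-1}H_{MM^c}w_{M^c})_i$ are centered Gaussian variables depending only on $w_{M^c}$. The first has variance at least $(R_M)_{jj}^2\ge\mu^2$, and the second has variance at most $\mu^{-2}$. So with probability at least $0.3$ we have $|r_j|\ge\mu$ and $|v_i-w_i|\le3/\mu$. Given this, the independent variable $w_i$ makes $|v_i|\le\mu/2$ with probability at least $c(\mu)$. Taking expectations proves (9).

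**Step 2: a scale at which the hidden part is nearly isotropic.** Inequality (8) involves only the joint law of $(w,\eta)$. We may therefore write $w=g+\delta Z$, where $g\sim N(0,(1-\delta^2)I)$, $Z\sim N(0,I)$ and $\eta$ are independent. Put $O=Z+\eta/\delta$, so that $y=g+\delta O$. By regularity,
$$I(Z;O)=h(O)-h(\eta/\delta)\le\tfrac d2\log\big(2\pi e(1+K)\big)+d\log K.$$

Let $Y_t=tZ+B_t$ for an independent Brownian motion $B$. Let $m_t$ and $\Sigma_t$ be the mean and covariance of $Z$ given $\mathcal F_t=\sigma(O,(Y_r)_{r\le t})$. All of these are independent of $g$. We use two standard facts, conditionally on $O$.

- There is an $\mathcal F_t$-Brownian motion $W$ with $dm_t=\Sigma_t\,dW_t$. In particular, $\frac d{dt}\mathbb E\operatorname{tr}\Sigma_t=-\mathbb E\operatorname{tr}\Sigma_t^2$ (El Alaoui & Montanari, 2022, Theorem 2 and Eq. (2.25)).
- $I(Z;Y_t\mid O)=\frac12\int_0^t\mathbb E\operatorname{tr}\Sigma_r\,dr$ (Guo et al., 2005).

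Without $O$, the conditional covariance would be $s_tI$, where $s_t=1/(1+t)$. Hence $D(t)=s_td-\mathbb E\operatorname{tr}\Sigma_t$ lies in $[0,s_td]$, and
$$\tfrac12\int_0^tD=I(Z;Y_t)-I(Z;Y_t\mid O)=I(O;Y_t)\le I(O;Z).$$
Put $\psi(t)=\mathbb E\|\Sigma_t-s_tI\|_F^2$. Expanding the square gives $\psi=D'+2s_tD$. Integrating by parts,
$$\int_0^\infty(1+t)\psi(t)\,dt\le d+\int_0^\infty D\le C_Kd,$$
where $C_K$ depends only on $K$.

The function $(1+t)\psi(t)+\int_t^\infty\psi$ thus has integral at most $2C_Kd$. Let $\kappa=\gamma/10$. This function cannot exceed $\kappa^2d/(1+t)$ throughout the range $1+t\le e^{3C_K/\kappa^2}$. So there is a deterministic time $t_0$ for which $s=s_{t_0}$ satisfies
$$s\ge e^{-3C_K/\kappa^2},\qquad\psi(t_0)\le\kappa^2s^2d,\qquad\int_{t_0}^\infty\psi\le\kappa^2sd.\tag{10}$$

**Step 3: the loss of a mask chosen from $y$.** Define the smooth function $\Phi(a)=\mathbb E_gF(g+a)$. The mask $M=M(y)$ is determined by $g$ and $\mathcal F_{t_0}$. Hence
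$$\mathbb E[A_M(w)\mid g,\mathcal F_{t_0}]=A_M(g+\delta m_{t_0})+\delta^2\operatorname{tr}(R_M\Sigma_{t_0}).$$
Using $\|R_M\|_F\le\sqrt d$, (9) and (10), we obtain
$$\mathbb EA_{M(y)}(w)\ge\mathbb E\Phi(\delta m_{t_0})+\delta^2s\,(\bar P+\gamma d-\kappa d).\tag{11}$$

**Step 4: the loss of a mask chosen from $w$.** Almost everywhere, $\nabla F(x)=2R_{M^\star(x)}x$, where $M^\star(x)$ attains $F(x)$. Gaussian integration by parts gives
$$\nabla^2\Phi(a)=\frac{\mathbb E_g[\nabla F(g+a)\,g^{\mathsf T}]}{1-\delta^2}.$$
Put $J_t=\nabla^2\Phi(\delta m_t)$ and $x=g+\delta m_t$. Then $\mathbb E\|x\|^2\le d$ and $\mathbb E\|x-w\|^2\le\delta^2d$. We claim that
$$J_t\preceq2I,\qquad\mathbb E\|J_t\|_F^2\le9d,\qquad\tfrac12\mathbb E\operatorname{tr}J_t\le\bar P+C\delta d.\tag{12}$$
The first bound holds because $F(x)-\|x\|^2$ is concave. The second follows from Bessel's inequality, which gives $\mathbb E\|J_t\|_F^2\le\mathbb E\|\nabla F(x)\|^2/(1-\delta^2)$, and from $\|\nabla F(x)\|\le2\|x\|$. For the third, take expectations in
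$$g^{\mathsf T}R_{M^\star(x)}x\le P(x)+\delta^2d/12+\delta\|m_t\|\,\|x\|,\qquad P(x)\le P(w)+\|x-w\|\,\|x+w\|,$$
and divide by $1-\delta^2$.

The gradient of $\Phi$ grows at most linearly, $m_t$ and $\Sigma_t$ have bounded moments of every order, and $m_t\to Z$ in $L^2$. Itô's formula therefore gives
$$\mathbb EF(w)-\mathbb E\Phi(\delta m_{t_0})=\frac{\delta^2}2\int_{t_0}^\infty\mathbb E\operatorname{tr}(\Sigma_t^2J_t)\,dt.$$
Expand $\Sigma_t^2=s_t^2I+2s_t(\Sigma_t-s_tI)+(\Sigma_t-s_tI)^2$. By (12),
$$\tfrac12\mathbb E\operatorname{tr}(\Sigma_t^2J_t)\le s_t^2(\bar P+C\delta d)+3s_t\sqrt{d\,\psi(t)}+\psi(t).$$
Since $\int_{t_0}^\infty s_t^2\,dt=s$, the Cauchy–Schwarz inequality and (10) yield
$$\mathbb EF(w)\le\mathbb E\Phi(\delta m_{t_0})+\delta^2s\,(\bar P+C\delta d+4\kappa d).\tag{13}$$

Subtracting (13) from (11) leaves $\delta^2sd\,(\gamma/2-C\delta)$. Together with the lower bound on $s$ in (10), this proves (8) for small $\delta$. ∎

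## E Proof of Theorem 5

Take $\sigma=1$ and keep the notation $A_M(\cdot)$, $F$, $P$ and $\bar P$ of Appendix D. Constants may depend on $\mu$.

Unbiased randomized rounding and Lemma 6(i) give $V_M(0)\le P_M+\delta^2d/4$. So we may assume that $\delta$ is small. Let $\widehat M$ be either $M^\star$ or a minimizer of $V_M(0)$. In both cases,
$$P_{\widehat M}\le P(w)+\delta^2d/4.\tag{14}$$

Put $\xi_M=V_M(0)-A_M(w)$. It suffices to prove $|\mathbb E\xi_{\widehat M}|\le C\delta^{9/4}d$ for both choices. The first choice then controls $\mathbb EV_{M^\star}(0)$, which bounds the joint optimum from above. The second bounds the joint optimum from below, because $A_{\widehat M}\ge F$.

Set $\alpha=\delta^2\log(1/\delta)$ and write $w=g+\sqrt\alpha Z$, where $g\sim N(0,(1-\alpha)I)$ and $Z\sim N(0,I)$ are independent.

For a fixed $M$, the variable $\xi_M$ is a function of $v^M$ modulo $\delta\mathbb Z^M$. Given $g$ and $Z_{M^c}$, the coordinates of $v^M$ in $M$ are independent Gaussians of variance $\alpha$. By Poisson summation, each has density modulo $\delta$ at most
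$$1+2\sum_{j\ge1}e^{-2\pi^2j^2\alpha/\delta^2}\le1+\delta$$
times the uniform density. Under the uniform law, $\xi_M$ is distributed as $V_M(u)-A_M$. Lemma 6(iii) therefore gives
$$\mathbb E[e^{\lambda\xi_M}\mid g]\le\exp\big(\delta d+\lambda^2\delta^4d/128\big).\tag{15}$$

Given $w$, the vector $g$ has mean $(1-\alpha)w$ and covariance $\alpha(1-\alpha)I$. Also $\mathbb EP(g)=(1-\alpha)\bar P$. With (14), these facts imply
$$\mathbb E[A_{\widehat M}(g)-F(g)]\le\alpha d+\delta^2d/3\le2\alpha d.$$
Let $p$ be the Gibbs distribution of $(A_M(g))$ at temperature $T=\alpha^{2/3}$. By (2) and Lemma 8,
$$\mathbb E[-\log p_{\widehat M}]\le2\alpha d/T+\mathbb E\operatorname{Ent}(p)\le C\alpha^{1/3}d.$$

Finally, $p_{\widehat M}e^{\lambda\xi_{\widehat M}}\le\sum_Mp_Me^{\lambda\xi_M}$, and $p$ depends only on $g$. Jensen's inequality and (15) give
$$\lambda\,\mathbb E\xi_{\widehat M}\le C\alpha^{1/3}d+\delta d+\lambda^2\delta^4d/128.$$
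Taking $\lambda=\pm\alpha^{1/6}/\delta^2$ yields $|\mathbb E\xi_{\widehat M}|\le C\delta^2\alpha^{1/6}d\le C\delta^{9/4}d$. ∎
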